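# Prioritized Sweeping Can Take Exponentially Many Backups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prioritized sweeping plans in a Markov decision process by always updating the state whose value appears most in need of change. It has been a standard tool of reinforcement learning since 1993 and is known to converge. This paper settles whether it also shares the polynomial guarantee of value iteration: it does not. Both the original priority rule and the Bellman error rule can take $2^{\Omega(n)}$ backups to reach constant accuracy on an acyclic problem with $n$ states, two actions, and an effective horizon polynomial in $n$. This holds under every tie-breaking rule, starting from a value function that was optimal before two rewards changed. In event-triggered federated learning, an update is made only if its performance gain exceeds a decreasing threshold. The same idea yields a modified scheme that admits any priority heuristic within each phase and has an optimal worst-case bound.

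## I. Introduction

Agents that plan with a learned model must revise their value functions whenever the model changes. Sweeping over all states after each change is costly, especially when the states are divided among networked agents and every revised value must be transmitted. Prioritized sweeping [1], [2] addresses this by keeping the states in a priority queue and updating the most urgent one first. It is a textbook method [3, Sec. 8.4] with many variants [4]–[8], and it has motivated prioritized experience replay [9] and models of replay in the brain [10].

Its theory has remained limited. Li and Littman [11] proved asymptotic convergence under conditions on the priorities, and some variants reduce to Dijkstra's algorithm on deterministic shortest path problems [6]. Value iteration, in comparison, needs only $O(nH\log(1/\varepsilon))$ single-state updates for bounded rewards, where $H=1/(1-\gamma)$ is the effective horizon and $\varepsilon$ is the residual tolerance. To the author's knowledge, neither a polynomial upper bound nor a superpolynomial lower bound has been available for prioritized sweeping.

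The closest lower bounds concern other algorithms. Asynchronous Bellman–Ford is exponential when an adversary chooses the timing [12], and so is Dijkstra's rule with negative lengths [13]. Policy iteration is exponential [14], but only when the problem is undiscounted or the horizon is itself exponential, since its complexity is polynomial in the problem size and $H$ [15]. In the present problem the algorithm chooses its own order, and the question is posed for polynomial $H$.

This paper proves that **prioritized sweeping is exponential in a regime where value iteration and policy iteration are polynomial**. Section II gives the setup. Section III develops a threshold scheme with an optimal guarantee and identifies what prioritized sweeping lacks. Section IV turns this into the lower bound, which is the main result, and adds a general upper bound. Section V traces an example.

The threshold scheme builds on an idea of Gatsis [16] for federated value function approximation. There, an agent transmits an update only if its *performance gain* exceeds a geometrically decreasing threshold, so that every transmission is paid for by a decrease in the objective. That work also cautions that the magnitude of an update can be a poor substitute for its gain. Here this distinction is shown to separate polynomial from exponential complexity. The positive result also draws on the monotonicity arguments of asynchronous dynamic programming [17], on $\varepsilon$-scaling [18], and on the charging argument for local PageRank [19].

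## II. Problem Setup

A planner knows a model and holds a value function that may be out of date. It may update one state at a time, and it aims to restore accuracy with few updates.

**Example 1** (Motivating scenarios). A robot has solved a navigation task, and then learns that one location is better and another is worse than it believed. Alternatively, each state belongs to a different agent, who must announce every new value to its neighbors. The number of updates measures computation in the first case and communication in the second.

### A. Mathematical problem formulation

Consider a Markov decision process (MDP) with a set $X$ of $n$ states, at most $A$ actions per state, rewards $r(x,a)$, transition probabilities $\mathbb P(x'\mid x,a)$, and discount factor $\gamma=1-1/H\in(0,1)$. The Bellman operator
$$
(\mathcal TV)(x)=\max_a\Big[r(x,a)+\gamma\sum_{x'}\mathbb P(x'\mid x,a)V(x')\Big]
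$$
is monotone and is a $\gamma$-contraction in the maximum norm $\|\cdot\|$. Its fixed point is $V^*$. The *residual* $\delta_V=\mathcal TV-V$ satisfies
$$
\tfrac12\|\delta_V\|\le\|V-V^*\|\le H\|\delta_V\|. \tag{1}
$$
A *backup* of $x$ replaces $V(x)$ by $(\mathcal TV)(x)$. Its *size* is $|\delta_V(x)|$, and it is *upward* or *downward* according to the sign of $\delta_V(x)$. We write $V_t$ for the value function after $t$ backups and $\rho=\|\delta_{V_0}\|$. Arithmetic is exact.

### B. The prioritized sweeping problem

Prioritized sweeping starts with priorities $\pi(x)=|\delta_{V_0}(x)|$. It repeatedly backs up a state of highest priority, and stops when no priority exceeds a tolerance $\varepsilon\in(0,\rho)$. There are two standard ways of maintaining the priorities.

- **Rule (B), Bellman error** [4], [5], [11]. At all times $\pi(x)=|\delta_V(x)|$.
- **Rule (M), Moore and Atkeson** [1]. After a backup of $x'$ of size $\sigma$, set $\pi(x')=0$, and then for every $x$ set
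$$
\pi(x)\leftarrow\max\Big\{\pi(x),\ \gamma\max_a\mathbb P(x'\mid x,a)\,\sigma\Big\}.
$$

The factor $\gamma$ in (M) is a normalization. Omitting it amounts to rescaling the initial priorities and the tolerance.

The question is whether the number of backups is bounded by a polynomial in $n$, $A$, $H$ and $\log(\rho/\varepsilon)$.

## III. Gain-Triggered Scheme for Efficient Planning

To apply the principle of [16], we need an objective for which the gain of a backup can be computed. The distance to $V^*$ is unknown, so we use two envelopes of the current value function instead. Let $U_V$ be the least function $W$ with $W\ge V$ and $W\ge\mathcal TW$. Let $D_V$ be the greatest function $W$ with $W\le V$ and $W\le\mathcal TW$. Define
$$
J^+(V)=\sum_x\big(U_V(x)-V(x)\big),\qquad J^-(V)=\sum_x\big(V(x)-D_V(x)\big).
$$
Appendix A shows that the envelopes exist, and that an upward backup lowers $J^+$ by exactly its size. Likewise, a downward backup lowers $J^-$ by exactly its size. Hence any run of upward backups of size above $\lambda$ satisfies
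$$
\lambda\cdot\#\{\text{backups}\}+J^+(V_{\rm end})\le J^+(V_{\rm start}), \tag{2}
$$
and the same holds for downward backups and $J^-$. However, an upward backup may raise $J^-$, and a downward backup may raise $J^+$. The following scheme therefore works on one objective at a time. It never computes the envelopes.

**Algorithm 1** (Gain-triggered sweeping). Let $K=\lceil\log_2(\rho/\varepsilon)\rceil$ and $\lambda_k=\varepsilon2^{K-k}$. For $k=1,\dots,K$:

1. While some state has $\delta_V(x)>\lambda_k$, back up any such state.
2. While some state has $\delta_V(x)<-\lambda_k$, back up any such state.

**Theorem 1** (Efficiency of gain triggering). *Let $\omega=U_{V_0}-D_{V_0}$. However the states are chosen, Algorithm 1 ends with $\|\delta_V\|\le\varepsilon$, and the number of backups of each state $x$ is at most*
$$
28H\ln\Big(1+\frac{\omega(x)}{4H\varepsilon}\Big)\le 28H\ln\Big(1+\frac{\rho}{2\varepsilon}\Big). \tag{3}
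$$
*If $\delta_{V_0}\ge0$ or $\delta_{V_0}\le0$, the same holds for prioritized sweeping with rule (B).*

The bound is local: a state that is barely affected by a model change has small $\omega(x)$ and is rarely or never backed up.

The bound is also optimal up to a constant. An isolated absorbing state with initial residual $\delta>0$ has $\omega=H\delta$, and each backup multiplies its residual by $\gamma$. Every schedule therefore spends at least $(H-1)\ln(\delta/\varepsilon)$ backups on it. This matches (3) when $H\ge2$ and $\delta\ge2\varepsilon$.

**Remark 1** (The implicit threshold). Let $\theta$ be the smaller of the norms of the positive and negative parts of $\delta_V$. An upward backup cannot increase the negative part, and a downward backup cannot increase the positive part. It follows that $\theta$ never increases under rule (B). So rule (B) also has a decreasing threshold, but nothing forces it to decrease geometrically. The next section exploits this.

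## IV. Worst-Case Performance of Prioritized Sweeping

We now state the main result.

**Theorem 2** (Exponential lower bound). *Let $m\ge1$ and $n=7m+5$. Consider rule (B) with any $H\ge3n^2$, or rule (M) with any $H\ge7n$. There is an MDP with $n$ states and the following properties.*

1. *Every state has at most two actions, every action has at most three successors, and the rewards lie in $[-1,1]$. The transition graph is acyclic apart from one absorbing state.*
2. *The function $V_0\equiv0$ is the optimal value function of an MDP that differs from this one in only two rewards.*
3. *Started from $V_0$, with any $\varepsilon\le2/5$ and any tie-breaking, prioritized sweeping performs more than $2^m$ backups, and*
$$
\|V_t-V^*\|>1/5\qquad\text{for all }t\le2^m.
$$

*If $H$ is an integer bounded by a polynomial in $n$, all rewards and probabilities are rationals with $O(n)$ bits.*

A single backward sweep of $n$ backups solves these problems exactly. Since the accuracy is constant, the theorem also excludes bounds that are polynomial in $1/\varepsilon$.

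The construction uses the slowly falling threshold as a clock. For a tiny $\eta$, a backup with priority $1-\eta t$ waits until "time" $t$. A change of value therefore carries its own time stamp in its low-order digits, and attenuating it slightly delays it.

Call a rise followed by a fall a *pulse*. A state with two actions takes the maximum of a train of pulses and a delayed copy, which produces twice as many pulses. There are two difficulties in repeating this step. The new pulses must carry correct time stamps, and discounting must not shrink them below the threshold. Appendix B resolves both with seven states per doubling.

The next result limits how bad the behavior can be.

**Theorem 3** (General upper bound). *Let $q=\max\{1,2H\ln A\}$. In any sequence of backups, each state undergoes at most $(2H\rho/\lambda)^q$ backups of size above $\lambda$. Consequently, rule (B) stops within $n(4H)^q\lceil\log_2(\rho/\varepsilon)\rceil$ backups, and rule (M) stops within $n+n^2(2H\rho/\varepsilon)^q$ backups.*

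For rule (B), these results show that the ingredients of Theorem 2 are needed. If the model changes at only one state, the initial residual has one sign and Theorem 1 applies. With one action, or with two actions and a fixed discount factor, Theorem 3 gives a polynomial bound.

For two actions, constant $\rho/\varepsilon$ and polynomially many states, the worst case of rule (M) lies between $2^{\Omega(H)}$ and $2^{O(H\log H)}$. For rule (B) the lower bound proved here is $2^{\Omega(\sqrt H)}$, so its exact dependence on the horizon remains undetermined.

**Remark 2** (State-action priorities). The version in [3] stores $Q(x,a)$ and prioritizes state-action pairs by their residuals. It also takes more than $2^m$ backups on the instance for rule (B), as checked at the end of Appendix B.

## V. Worked Example

The table traces the construction for $m=1$. It is derived from the proof, not from simulation. The state $x_0$ rises at the start. Its pulse is passed along a chain $y^1,y^2,y^3$, and $x_1$ follows the larger of $y^1$ and $y^3$.

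| Time | Delayed change | Immediate consequence |
|---|---|---|
| $1/2$ | $y^1$ rises | $x_1$ rises |
| $2/3$ | the source falls | $x_0$ falls |
| $3/4$ | $y^2$ rises | |
| $5/6$ | $y^1$ falls | $x_1$ falls |
| $1$ | $y^3$ rises | $x_1$ rises |
| $13/12$ | $y^2$ falls | |
| $4/3$ | $y^3$ falls | $x_1$ falls |

One pulse of width $2/3$ has become two pulses of width $1/3$, and the next stage repeats the pattern at half the time scale. With $m=40$ there are $285$ states, and rule (M) performs more than $6\times10^{12}$ backups at $\gamma=0.9995$.

Algorithm 1 behaves very differently on these instances. The function equal to $1$ on the source state $v_+$ and on all states that depend on it, and $0$ elsewhere, satisfies $W\ge\mathcal TW$. The function equal to $-1$ off the absorbing state, and $0$ on it, satisfies $W\le\mathcal TW$. Thus $\omega\le2$, and (3) allows at most $14/\varepsilon$ backups per state for every $m$.

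## VI. Concluding Remarks

Prioritized sweeping has no polynomial worst-case guarantee, even when it only has to absorb a change in two rewards. The size of a backup measures progress as long as all backups move in one direction, and a geometric threshold schedule with one direction per phase restores an optimal bound. The hard instances use exponentially small differences between priorities, so they do not contradict the good performance seen in practice. The smoothed complexity of the method and its complexity on deterministic MDPs are left open.

## Appendix

### A. Proof of Theorem 1

The map $\Phi(W)=\max\{V,\mathcal TW\}$ is a monotone contraction. Its fixed point $U$ satisfies $U\ge V$ and $U\ge\mathcal TU$. Any $W$ with these two properties has $\Phi(W)\le W$, and iterating $\Phi$ gives $U\le W$. So $U_V$ exists. The same argument with the minimum gives $D_V$. The functions $V\pm H\|\delta_V\|$ are admissible in the two definitions, so
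$$
U_V-D_V\le2H\|\delta_V\|. \tag{4}
$$

If $D_V\le W\le U_V$, then
$$
D_V\le\mathcal TD_V\le\mathcal TW\le\mathcal TU_V\le U_V.
$$
Hence *every function obtained from $V$ by backups lies between $D_V$ and $U_V$*. In particular, an upward backup gives $V\le V'\le U_V$, and therefore $U_{V'}=U_V$. This proves the gain identity behind (2). The downward case is symmetric.

A downward backup of $x$ cannot raise the residual of another state, and it leaves $x$ with residual $(\mathcal TV')(x)-(\mathcal TV)(x)\le0$. So Step 2 preserves the inequality $\delta_V\le\lambda_k$ reached in Step 1. Iteration $k$ therefore ends with $\|\delta_V\|\le\lambda_k$. Since $\rho\le2\lambda_1$, every iteration $k$ starts with $\|\delta_V\|\le2\lambda_k$.

By (4), during iteration $k$ the value $V(x)$ stays in an interval of length at most $\min\{\omega(x),4H\lambda_k\}$. Within each of the two steps it moves in one direction, by more than $\lambda_k$ per backup. Both steps thus terminate. With $z=\omega(x)/(4H\varepsilon)$, the total number of backups of $x$ is at most
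$$
2\sum_{k=1}^K\min\{\omega(x)/\lambda_k,\,4H\}\le8H\sum_{i\ge0}\min\{1,z2^{-i}\}.
$$
The function $g(y)=\ln(1+y)-\ln(1+y/2)$ is increasing and concave with $g(0)=0$. Hence $g(y)\ge\ln(4/3)\min\{1,y\}$. Also $\sum_{i\ge0}g(z2^{-i})=\ln(1+z)$, and $8/\ln(4/3)<28$. This gives the first bound in (3), and (4) gives the second.

Finally, if $\delta_{V_0}\ge0$, every backup is upward and keeps the residual nonnegative. A run of rule (B) is then an execution of Algorithm 1 in which Step 2 is empty. The case $\delta_{V_0}\le0$ is symmetric. ∎

### B. Proof of Theorem 2

We build an instance with rewards in $[-2,2]$ and halve them at the end. Set
$$
L=4m+3,\qquad \eta=\frac{2^{-m}}{48L^2},\qquad \kappa=1-4\eta.
$$
The hypotheses imply $H\ge8L^2$ under (B) and $H\ge12L$ under (M).

There is one absorbing state, with reward and value zero. The *weight* of a state $x'$ in an action $(x,a)$ is $\gamma\,\mathbb P(x'\mid x,a)$. Any nonnegative weights with sum at most $\gamma$ define an action, with the remaining probability sent to the absorbing state. Unless specified otherwise, a state has one action and reward zero.

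A state is *urgent* if its priority exceeds $1$. A moment at which no state is urgent is *quiet*.

**Step 1: Scales.** For $\ell=1,\dots,L$ let
$$
R_\ell=1+\frac1{2\ell}\quad\text{under (B)},\qquad R_\ell=\frac32-\frac{\ell}{4L}\quad\text{under (M)}.
$$
Both sequences decrease and lie in $[1+\frac1{2L},\frac32]$. In particular,
$$
R_\ell(1-3\eta)>1. \tag{5}
$$
Write $R=R_\ell$ and $R'=R_{\ell+1}$ for consecutive scales. Under (B),
$$
\frac1R+R'-1=1-\frac1{(2\ell+1)(2\ell+2)}\le1-\frac1{4L^2}\le\gamma-6\eta, \tag{6}
$$
and $R'/R=1-\frac{2}{(2\ell+1)(2\ell+2)}\le\gamma$. Under (M), $R'/R\le1-\frac1{6L}\le\gamma^2$.

**Step 2: A delay unit.** A unit reads an *input* state of scale $R$. It consists of a *helper* state and an *output* state of scale $R'$, and has a parameter $c\in[1-\eta,1]$. Its weights are as follows.

| Rule | Helper on input | Output on input | Output on helper |
|---|---|---|---|
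| (B) | $c/R$ | $\kappa/R$ | $(R'-\kappa)/c$ |
| (M) | $\gamma$ | $c/R$ | $(R'-c)/(\gamma R)$ |

These weights are admissible. Under (B) this follows from $(R'-\kappa)/c\le R'-1+6\eta$ and (6). Under (M) the output weights sum to at most $R'/(\gamma R)\le\gamma$.

The unit is *idle* if its two states have zero residual and zero priority.

**Lemma 1.** *Suppose the input of an idle unit changes by $R\Delta$, where $1-2\eta\le|\Delta|\le1$, and then stays fixed.*

*(a) After its urgent backups, the unit is* armed. *This means that one of its states, the* timer, *has priority $c|\Delta|\in(1-3\eta,1]$, the other has priority at most $\kappa$, and the output has not changed.*

*(b) Suppose the timer is the next of the two states to be backed up. After this and the ensuing urgent backups, the unit is idle and its output has changed once, by $R'\Delta$.*

*Every backup involved has size above $1-3\eta$.*

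*Proof.* Under (B), the helper acquires residual $c\Delta$ and is the timer. The output acquires residual $\kappa\Delta$. Backing up the helper changes the output's residual to $\kappa\Delta+(R'-\kappa)\Delta=R'\Delta$, which is urgent by (5). Backing up the output makes the unit idle.

Under (M), the helper acquires priority $\gamma R|\Delta|\ge R'|\Delta|>1$. The output acquires priority $c|\Delta|$ and is the timer. The helper's backup has size $\gamma R|\Delta|$ and offers the output the priority $(R'-c)|\Delta|$. This is below $c|\Delta|$, so the timer's priority is unchanged. The output's residual is now $c\Delta+(R'-c)\Delta=R'\Delta$, and backing it up makes the unit idle. ∎

Under (B) the output waits for both of its successors, much like a Muller C-element in an asynchronous circuit. This is what keeps the delayed change above the threshold.

**Step 3: The MDP.** The *signal states* are
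$$
v_-,\ v_+,\ x_0,\quad\text{followed by}\quad y_k^1,\ y_k^2,\ y_k^3,\ x_{k+1}\quad(k=0,\dots,m-1).
$$
They receive the scales $R_1,\dots,R_L$ in this order. Write $R(z)$ for the scale of $z$, and call $V(z)/R(z)$ its *level*.

The source is defined as follows.

- The state $v_-$ has reward $-R_1(1-\eta/3)$ and moves to the absorbing state.
- The state $v_+$ has reward $2$. It is the output of a unit with input $v_-$ and parameter $c=1-\eta/3$.
- The state $x_0$ has two actions. One has reward zero and moves to the absorbing state. The other has reward $R_3(1-2/R_2)<0$ and weight $R_3/R_2$ on $v_+$.

Put $p_k=2^{-k}$, $s_k=1-p_k$, and $(d_1,d_2,d_3)=(\frac12,\frac34,1)$. Stage $k$ contains three units, from $x_k$ to $y_k^1$, from $y_k^1$ to $y_k^2$, and from $y_k^2$ to $y_k^3$. The unit with output $y_k^i$ has parameter
$$
c_{k,i}=1-\eta\big(\tfrac23s_k+d_ip_k\big)\in[1-\eta,1]. \tag{7}
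$$
The state $x_{k+1}$ has two actions.

- The first has reward $-R(x_{k+1})\eta p_k/6$ and weight $R(x_{k+1})/R(y_k^1)$ on $y_k^1$.
- The second has reward zero and weight $(1-\eta p_k/2)R(x_{k+1})/R(y_k^3)$ on $y_k^3$.

So if $y_k^1$ and $y_k^3$ have levels $u$ and $u'$, a backup gives $x_{k+1}$ the level
$$
F_k(u,u')=\max\big\{u-\eta p_k/6,\ (1-\eta p_k/2)u'\big\}.
$$

All weights are admissible by Step 1. There are $4m+3$ signal states, $3m+1$ helpers and one absorbing state, for a total of $7m+5$. The structural claims and the bit sizes can be read from the definition. If the rewards of $v_-$ and $v_+$ are replaced by zero, then $V_0\equiv0$ has zero residual, which proves property 2.

**Step 4: The planned levels.** We will show that each of $x_k,y_k^1,y_k^2,y_k^3$ runs through the same sequence of levels $u^k_0,\dots,u^k_{2^{k+1}}$. Define $u^0=(0,1,\eta/3)$. Writing $u=u^k$, define
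$$
\begin{aligned}
u^{k+1}_{4j}&=F_k(u_{2j},u_{2j}), & u^{k+1}_{4j+1}&=F_k(u_{2j+1},u_{2j}),\\
u^{k+1}_{4j+2}&=F_k(u_{2j+2},u_{2j}), & u^{k+1}_{4j+3}&=F_k(u_{2j+2},u_{2j+1})
\end{aligned}\tag{8}
$$
for $0\le j<2^k$, using the first formula also for $j=2^k$. These are the levels of $x_{k+1}$ if changes occur in the repeating order: $y_k^1$ rises, $y_k^1$ falls, $y_k^3$ rises, $y_k^3$ falls.

For $0\le j<2^k$ and $e\in\{0,1\}$, let *edge* $(j,e)$ be the increment $\Delta^k_{j,e}=u^k_{2j+e+1}-u^k_{2j+e}$. The key fact, proved in Appendix C, is that the size of an edge encodes its position: for $0\le k\le m$,
$$
u^k_i\in[0,1],\qquad \Big|\,|\Delta^k_{j,e}|-1+\eta\big((j+\tfrac e3)p_k+\tfrac13s_k\big)\Big|\le2k\eta^2. \tag{9}
$$
Since $(j+\frac e3)p_k+\frac13s_k\le\frac43$, every edge has size in $[1-2\eta,1]$, as Lemma 1 requires.

**Step 5: The planned order.** An *event* is a unit together with one edge of its input. Its *key* is the timer priority $c|\Delta|$ from Lemma 1. To edge $(j,e)$ in the unit with output $y_k^i$, assign the *time*
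$$
\tau=s_k+(j+d_i+\tfrac e3)p_k.
$$
The source unit has a single event, with $\Delta=-(1-\eta/3)$ and time $\tau=2/3$. By (7) and (9) with $k\le m-1$, and directly for the source, every event satisfies
$$
|\text{key}-(1-\eta\tau)|\le2m\eta^2.
$$
Since $4m\eta<2^{-m}/6$, we obtain:

(∗) If one event is at least $2^{-m}/6$ earlier than another, it has a strictly larger key.

Associate each edge of $y_k^i$ with the event that produces it. Associate the edges of $x_{k+1}$ with the events of $y_k^1$ and $y_k^3$, merged by time. The fall of $x_0$ is associated with the source event. The rise of $x_0$ will occur before all events, and we give it time $0$ and key $+\infty$.

Measured from $s_k+jp_k$ in units of $p_k$, pulse $j$ then has the following times.

| State | Rise | Fall | Next rise |
|---|---|---|---|
| $x_k$ | $0$ | $2/3$ | $1$ |
| $y_k^1$ | $1/2$ | $5/6$ | $3/2$ |
| $y_k^2$ | $3/4$ | $13/12$ | $7/4$ |
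| $y_k^3$ | $1$ | $4/3$ | $2$ |

The last three rows restate the definition of $\tau$. The first row is immediate for $k=0$. For $k+1$ it follows by merging the second and fourth rows, using $s_{k+1}=s_k+p_k/2$ and $p_{k+1}=p_k/2$.

Consecutive rows interlace with gaps of at least $p_k/12\ge2^{-m}/6$. The pulses of $y_k^1$ and $y_k^3$ alternate, separated by $p_k/6$. So (∗) gives two conclusions.

(I) For every unit, keys strictly decrease along the sequence: first input edge, first output edge, second input edge, second output edge, and so on.

(II) The keys of the events of $y_k^1$ and $y_k^3$ strictly decrease along the order used in (8).

**Step 6: The algorithm follows the plan.** Initially only $v_+$ and $v_-$ have nonzero priorities, namely $2$ and $R_1(1-\eta/3)\in(1,3/2)$. So $v_+$ is backed up first, to the value $2$. The source unit is then idle.

Now $x_0$ and $v_-$ are urgent. In whichever order the urgent backups occur, $x_0$ reaches level $1$, and both the source unit and the first unit of stage $0$ become armed. This is the first quiet moment.

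Call an event *executed* once its timer has been backed up, and regard the two initial changes of $x_0$ and $v_-$ as executed edges. We claim that at every quiet moment:

1. Every executed event has a key at least as large as every unexecuted event.
2. Each $x_k$ and $y_k^i$ has level $u^k_h$, where $h$ is the number of its executed edges.
3. Each unit is idle if it has executed all the input edges it has received. Otherwise it has exactly one outstanding edge and is armed with that event's key. All states outside the units have zero priority.

The claim holds at the first quiet moment. Suppose it holds at a quiet moment when some events remain.

Take an unexecuted event of largest key. By (I), its input edge and all earlier events of its unit have been executed. So its unit is armed with this key. Every armed timer carries the key of an unexecuted event, and every other priority is at most $\kappa<1-3\eta$. Therefore, however ties are broken, the algorithm next executes an event of largest remaining key. This preserves item 1.

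By Lemma 1(b), that unit becomes idle and its output makes the planned change. If the output is $y_k^1$ or $y_k^3$, the state $x_{k+1}$ is also affected. By (II) and (8), a backup of $x_{k+1}$ takes it along its next planned edge. Its priority is at least $R(x_{k+1})(1-2\eta)$ under (B), and at least $R(x_{k+1})(1-\eta)(1-2\eta)$ under (M). It is urgent by (5), so this backup occurs before the next quiet moment.

If the output is $v_+$, its value becomes $2-R_2(1-\eta/3)$. Then $x_0$ has priority $R_3(1-\eta/3)>1$ under either rule, and it moves to level $\eta/3$ as planned.

Each signal state changes at most once in this cascade. Any unit that receives a new input edge was idle, because by (I) its preceding event, if any, has a larger key and was already executed. By Lemma 1(a), it becomes armed without changing its output. The cascade therefore ends at a quiet moment at which items 2 and 3 hold. This proves the claim.

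Hence all
$$
1+\sum_{k=0}^{m-1}3\cdot2^{k+1}=6\cdot2^m-5>2^m
$$
events are executed. Up to and including the last one, every selected priority and every backup size exceeds $1-3\eta>0.9$.

Now halve all rewards. This halves every value and priority and preserves the order of backups. The selected priorities and the backup sizes exceed $0.45$, so a tolerance $\varepsilon\le2/5$ does not stop the run. Moreover $\|\delta_{V_t}\|>0.45$ for all $t\le2^m$, and (1) gives $\|V_t-V^*\|>1/5$. ∎

*The state-action version in Remark 2.* Use the instance for (B), and start from the optimal $Q$-function of the MDP in property 2. Nothing changes at states with one action. At a state $x_k$, each entry $Q(x_k,a)$ depends on at most one nonabsorbing state. When that state changes, the entry acquires a residual of size at least $R(x_k)(1-\eta)(1-2\eta)>1$, in the units before halving. It is thus urgent, and after its backup $\max_aQ(x_k,a)$ has the value used in Step 6. The same induction applies. No residual shrinks while it waits, so the conclusion also holds if the queue retains the largest priority with which a pair was inserted.

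### C. Proof of (9)

The map $F_k$ sends $[0,1]^2$ into $[0,1]$, which gives the first assertion. Define the reference levels
$$
\bar u^k_{2j}=\tfrac13\eta jp_k,\qquad \bar u^k_{2j+1}=1-\tfrac13\eta(2jp_k+s_k).
$$
Their edge $(j,e)$ has size exactly $1-\eta((j+\frac e3)p_k+\frac13s_k)$. It therefore suffices to prove that $|u^k_i-\bar u^k_i|\le k\eta^2$. For $k=0$ the two sequences coincide.

For the induction step write $p=p_k$, $s=s_k$ and $\bar u=\bar u^k$. The even reference levels lie in $[0,\eta]$ and the odd ones lie in $[1-\eta,1]$. So, up to an error of at most $\eta^2$, multiplication by $1-\eta p/2$ leaves an even level unchanged and lowers an odd level by $\eta p/2$. Up to the same error,
$$
\begin{aligned}
F_k(\bar u_{2j},\bar u_{2j})&\approx\tfrac13\eta jp&&=\bar u^{k+1}_{4j},\\
F_k(\bar u_{2j+1},\bar u_{2j})&\approx1-\tfrac13\eta\big(2jp+s+\tfrac p2\big)&&=\bar u^{k+1}_{4j+1},\\
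F_k(\bar u_{2j+2},\bar u_{2j})&\approx\tfrac13\eta\big(j+\tfrac12\big)p&&=\bar u^{k+1}_{4j+2},\\
F_k(\bar u_{2j+2},\bar u_{2j+1})&\approx1-\tfrac13\eta\big(2jp+s+\tfrac{3p}2\big)&&=\bar u^{k+1}_{4j+3}.
\end{aligned}
$$
The equalities on the right use $p_{k+1}=p/2$ and $s_{k+1}=s+p/2$. Since $F_k$ is $1$-Lipschitz in the maximum norm, replacing $\bar u^k$ by $u^k$ adds an error of at most $k\eta^2$. This completes the induction. ∎

### D. Proof of Theorem 3

Fix a finite sequence of backups. The $q$-variation of a real sequence $f$ is
$$
\operatorname{var}_q(f)=\max_{t_0<t_1<\cdots}\Big(\sum_i|f_{t_{i+1}}-f_{t_i}|^q\Big)^{1/q}.
$$
It is a seminorm, and it does not increase when terms are deleted or repeated. Let $M=\max_x\operatorname{var}_q\big((V_t(x))_t\big)$, which is finite.

For each action, the sequence $r(x,a)+\gamma\sum_{x'}\mathbb P(x'\mid x,a)V_t(x')$ has variation at most $\gamma M$. The inequality $|\max_af_a-\max_ag_a|^q\le\sum_a|f_a-g_a|^q$ then shows that the sequence $(\mathcal TV_t)(x)$ has variation at most $A^{1/q}\gamma M$.

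Up to repetitions, $(V_t(x))_t$ is a subsequence of
$$
V_0(x),\ (\mathcal TV_0)(x),\ (\mathcal TV_1)(x),\ \dots
$$
The first step of this sequence has size at most $\rho$, so the triangle inequality gives $M\le\rho+A^{1/q}\gamma M$. By the choice of $q$, we have $A^{1/q}\le e^{1/(2H)}\le\gamma^{-1/2}$. Hence
$$
M\le\frac{\rho}{1-\sqrt\gamma}\le2H\rho.
$$
A state with $N$ backups of size above $\lambda$ has $N\lambda^q\le M^q$. This proves the first claim.

Under rule (B), consider a moment at which the residual norm is at most $\rho'$. Until it first drops to $\rho'/2$ or below, every backup has size above $\rho'/2$. By the first claim this takes at most $n(4H)^q$ backups, and $\lceil\log_2(\rho/\varepsilon)\rceil$ such periods suffice.

Under rule (M), every selected priority exceeds $\varepsilon$. It is either an initial priority, or it was assigned by a backup of size above $\varepsilon$. Each such backup assigns at most $n$ priorities, and each assigned priority is used at most once. The stated bound follows. ∎
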